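\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\begin{document}

\title{Optimal Disturbance Attenuation for Edge Caching with Linear Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
$H_\infty$ filtering has been proposed for edge caching as a way to tolerate demand noise of unknown structure. The underlying guarantee is an energy gain: the squared per-slot regrets sum to at most $G(1+W)$, where $W$ is the noise energy. This paper determines the smallest $G$ that any caching policy can achieve. Demands are linear in $d\ge2$ bounded attributes, and only cached files are observed. Each cache position has its own arbitrary disturbance, which does not depend on the file placed there. For a fixed cache size and all sufficiently large horizons $T\ge d^{\log d}$, the optimal gain in expectation is $\Theta(d\log\log T)$. When $W$ is replaced by a known energy budget, it is $\Theta(d\log\log\log T)$. For deterministic policies, the two values are $\Theta(\sqrt{dT})$ and $\Theta(d\log T)$. Hence no horizon-independent attenuation level exists in this model, although one exists for prediction. The randomized lower bounds use disturbances that guess when the policy explores. They are matched by an algorithm that audits a least-mean-squares filter at doubly exponentially decreasing rates.
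\end{abstract}

\section{Introduction}
An edge node (EN) can store only a few files, and it has to learn which ones are locally popular from the requests for the files it stores. Yang \emph{et al.} \cite{yang} model the demand for a file as the inner product of its attribute vector with an unknown location feature vector, plus noise. Since the noise statistics are rarely available, they estimate the feature vector by an $H_\infty$ filter and cache the files with the largest predicted demands. The resulting algorithm is called HPDT.

The analysis of HPDT rests on one inequality: the energy of the estimation errors is at most $\psi^2$ times the combined energy of the initial error and the noise. Since the regret in a slot is bounded by a multiple of the estimation error, the squared regrets obey a bound of the same form, and \cite[Theorem 2]{yang} follows. The threshold $\psi$ is left as a parameter, so the value of that theorem depends on how small $\psi$ can be.

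For prediction, the answer is classical. The least-mean-squares (LMS) filter has energy gain one for every horizon and dimension \cite{hsk}. Caching differs in that a wrong estimate can keep a file out of the cache, and so suppress the measurements that would correct it. In this paper, we find the best energy gain from noise to regret over all caching policies. The answer is given in Table \ref{tab}.

\begin{table}[ht]\centering
\caption{Optimal gain in the model of Section \ref{sec:model} (fixed cache size, $d\ge 2$, large $T\ge d^{\log d}$)}
\label{tab}
\begin{tabular}{c||c|c}
\hline
 & Unknown noise energy & Known energy budget\\ \hline\hline
Deterministic & $\Theta(\sqrt{dT})$ & $\Theta(d\log T)$\\ \hline
Randomized & $\Theta(d\log\log T)$ & $\Theta(d\log\log\log T)$\\ \hline
\end{tabular}
\end{table}

The iterated logarithms come from a feature of the model in \cite{yang}: the noise does not depend on which file is cached. To hide a popular file with little energy, the noise has to strike exactly when that file is tried. If $k$ trials are spread over windows of lengths $t_1,\dots,t_k$, a fixed noise sequence can cover them all with probability about $1/(t_1\cdots t_k)$. The policy can then wait about $t_1\cdots t_k$ slots before its next trial, but no longer. The windows therefore grow doubly exponentially.

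Our contributions are as follows.
\begin{itemize}
\item We prove the four lower bounds in Table \ref{tab}, using noise sequences that are fixed in advance. The construction also shows that the ordinary cumulative regret has no horizon-independent bound in terms of the noise energy.
\item We give one randomized algorithm that attains both randomized rates. It does not need the horizon, and its guarantees hold for arbitrary attribute sequences and any library size.
\item We give two index policies that attain the deterministic rates. In contrast, the gain of HPDT is linear in $T$ on a noise-free instance with two files.
\end{itemize}
With one cache position, our noise model is that of \cite{yang}. With several positions, the lower bounds use the freedom of their disturbances to differ. Section \ref{sec:disc} shows that this freedom is needed.

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:model} states the model and the main theorem. Section \ref{sec:lower} develops the lower bounds. Sections \ref{sec:ran} and \ref{sec:det} present the randomized and deterministic policies. Section \ref{sec:disc} discusses consequences and limitations, and Section \ref{sec:concl} concludes.

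\section{Related Work}\label{sec:related}
With one cache position, our problem is a linear contextual bandit. For zero-mean noise, the sum of squared regrets is a standard intermediate quantity \cite{dani}, and it is controlled by the elliptical potential argument \cite{dani,aps}. Xu and Li use set-membership estimation for stochastic noise with a known tight amplitude bound \cite{xu}. The noise in this paper has no statistical structure.

Krishnamurthy \emph{et al.} study bounded adversarial noise that does not depend on the action \cite{kws}. They show that deterministic policies have linear regret, and they obtain $\tilde O(d\sqrt T)$ regret by randomization. Their bound does not scale with the noise energy. In the literature on corruption, Foster \emph{et al.} obtain regret $\tilde O(d\sqrt T+\sqrt{dTW})$ for corruption of energy $W$ \cite{foster}. He \emph{et al.} \cite{he} and Liu \emph{et al.} \cite{liu} determine the cost of a known $\ell_1$ budget up to logarithmic factors. These bounds also allow for persistent stochastic noise, and they contain a $\sqrt T$ term. To our knowledge, the optimal energy gain of a linear bandit has not been determined before.

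The closest lower bounds are those of Bogunovic \emph{et al.} \cite{bog}, extended in \cite{he}. Their adversary sees the chosen action and masks a good action whenever it is played. As noted in \cite{liu}, an adversary without this power can do the same against a deterministic policy. Our $\sqrt{dT}$ lower bound is a direct adaptation of this argument, and a similar square-root trade-off appears in apple tasting \cite{apple}. Against a randomized policy, the masking times have to be guessed. The new steps in our lower bounds are a count of the patterns that have to be guessed, and its repetition over many gap sizes.

Our randomized algorithm borrows the idea of subsampled layers from Lykouris \emph{et al.} \cite{lyk}, who use about $\log T$ layers with geometrically decreasing rates. It also uses the grouping of slots by uncertainty \cite{auer} and confidence sets built from an online predictor \cite{aps2}. Repeated squaring is familiar from posted pricing \cite{kl}. What makes $\log\log T$ layers sufficient here is that a layer also records residuals in slots where it does not explore. As a result, its failure probability is polynomially small in its rate, while its cost does not grow as the rate falls.

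\section{System Model and Problem Formulation}\label{sec:model}
\subsection{Demand Model}
The ENs in \cite{yang} learn separately, so we consider one EN with $c$ cache positions and $F>c$ files. Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and write $\|\bx\|_{\bs V}^2=\bx^\top\bs V\bx$. Logarithms are to base two.

The location feature vector $\bt^*\in\mathbb B$ is unknown. In slot $t=1,\dots,T$, the policy sees the attribute vectors $\bx_{f,t}\in\mathbb B$ of all files. It places distinct files $f_{1,t},\dots,f_{c,t}$, which form the set $\mathcal F_t$, and observes
\begin{equation}\label{eq:model}
y_{i,t}=\bx_{f_{i,t},t}^\top\bt^*+w_{i,t},\qquad i=1,\dots,c.
\end{equation}
An \emph{instance} consists of $F$, $\bt^*$, the attribute vectors and the real numbers $w_{i,t}$, all fixed before the run. Its noise energy and the per-slot regret are
\[
W=\sum_{t=1}^T\sum_{i=1}^c w_{i,t}^2,\qquad
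r_t=\max_{|\mathcal A|=c}\sum_{f\in\mathcal A}\bx_{f,t}^\top\bt^*-\sum_{f\in\mathcal F_t}\bx_{f,t}^\top\bt^*\in[0,2c].
\]
Expectations are over the random choices of the policy. We will use the Gram matrix and the squared error
\[
\bs S_t=\sum_{s<t}\sum_{f\in\mathcal F_s}\bx_{f,s}\bx_{f,s}^\top,\qquad
Q_t(\bt)=\sum_{s<t}\sum_{i=1}^c\big(y_{i,s}-\bx_{f_{i,s},s}^\top\bt\big)^2 .
\]
Note that $Q_t(\bt^*)\le W$.

\subsection{Problem Formulation}
With identity initial weight and zero initial estimate, the $H_\infty$ requirement of \cite{yang} gives $\sum_t\|\tilde\bt_t-\bt^*\|^2\le\psi^2(1+W)$ for the estimates $\tilde\bt_t$. Caching the files with the largest estimated demands gives $r_t\le2c\|\tilde\bt_t-\bt^*\|$. Together they yield
\begin{equation}\label{eq:gain}
\E\sum_{t=1}^T r_t^2\le G\,(1+W)
\end{equation}
with $G=4c^2\psi^2$. The bound of \cite[Theorem 2]{yang} on the time-averaged regret $R(T)=\frac1T\E\sum_tr_t$ then comes from the Cauchy--Schwarz inequality.

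We ask only for (\ref{eq:gain}). It is weaker than the requirement on the estimates, as it charges nothing for errors that do not affect the cache. Define
\[
G_{\rm ran}=\inf_{\text{policies}}\ \sup_{\text{instances}}\frac{\E\sum_tr_t^2}{1+W},\qquad
\bar G_{\rm ran}=\sup_{\bar W\ge0}\ \inf_{\text{policies}}\ \sup_{\text{instances}:\,W\le\bar W}\frac{\E\sum_tr_t^2}{1+\bar W}.
\]
Policies may depend on $T$, and in the second definition also on the budget $\bar W$. Let $G_{\rm det}$ and $\bar G_{\rm det}$ be the same quantities for deterministic policies.

\begin{Theorem}\label{thm:main}
For every $c\ge1$ there is $T_0(c)$ such that, for all $d\ge2$ and $T\ge\max\{T_0(c),d^{\log d}\}$,
\begin{align*}
G_{\rm ran}&=\Theta(d\log\log T), & \bar G_{\rm ran}&=\Theta(d\log\log\log T),\\
G_{\rm det}&=\Theta(\sqrt{dT}), & \bar G_{\rm det}&=\Theta(d\log T).
\end{align*}
The implied constants are absolute, except for a factor $c^2$ in the two deterministic upper bounds. The lower bound on $G_{\rm det}$ uses $c+d-1$ files, and the other three use $c+1$ files.
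\end{Theorem}

The lower bounds are proved in Appendix \ref{app:lower}. The upper bounds follow from Theorems \ref{thm:ran} and \ref{thm:det}.

\section{Lower Bounds by Masking Disturbances}\label{sec:lower}
\subsection{Reference and Masked Instances}
Let $\be_1,\dots,\be_d$ be the standard basis. A \emph{reference instance} has $\bt^*=\be_1/2$ and no noise. In slot $t$, there are $c$ safe files with attribute vector $2\Delta_t\be_1$, where the gap $\Delta_t$ lies in $(0,1/4]$. Every other file has attribute vector $\bs0$ or $\be_j$ with $j\ge2$, and each $\be_j$ is offered at most once per slot. A \emph{trial of $j$} is a pair $(i,t)$ such that position $i$ holds the file with attribute vector $\be_j$ in slot $t$. A slot with $m$ trials has $r_t\ge m\Delta_t$, so each trial contributes at least $\Delta_t^2$ to $\sum_t r_t^2$.

Fix $j\ge2$, $\Delta\in(0,1/4]$ and a set $\mathcal S$ of pairs $(i,t)$. The \emph{masked instance} $(j,\Delta,\mathcal S)$ has the same attribute vectors, and
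\[
\bt^*=\be_1/2+2\Delta\be_j,\qquad w_{i,t}=-2\Delta\cdot\mathbf 1\{(i,t)\in\mathcal S\}.
\]
Its noise energy is $4\Delta^2|\mathcal S|$. Let $M(j,\Delta,\mathcal S)$ be the expected number of slots with $r_t\ge\Delta$ on this instance, and let $\Prob_0$ denote probability on the reference instance. Suppose that $n'$ of the slots up to $\tau$ offer $\be_j$ and have gap $\Delta$. Then
\begin{equation}\label{eq:mask}
(n'-|\mathcal S|)\,\Prob_0\{\text{the set of trials of $j$ up to slot $\tau$ is }\mathcal S\}\le M(j,\Delta,\mathcal S).
\end{equation}
To see this, run the policy on both instances with the same random seed. If the event occurs on the reference instance, then by induction the noise cancels the extra demand at every trial, and the two runs agree up to $\tau$. At least $n'-|\mathcal S|$ of the $n'$ slots contain no trial of $j$. In each of them, the masked run omits a file of noise-free demand $2\Delta$ and caches only files of noise-free demand at most $\Delta$, so $r_t\ge\Delta$.

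\subsection{Regret Analysis}
In the \emph{sequential layout}, there are $c+1$ files. For each $j=2,\dots,d$, the extra file has attribute vector $\be_j$ during a segment of $n=\lfloor T/(d-1)\rfloor$ consecutive slots. Its attribute vector is zero in any leftover slots. Let $N_j(t)$ be the number of trials of $j$ in the first $t$ slots of segment $j$.

\begin{Lemma}\label{lem:guess}
Let $k\ge1$, $s\ge0$ and $b\ge\max\{4,c,s\}$ be integers with $b^{3^k}\le n$. Suppose that the gap equals $\Delta$ in slots $s+1,\dots,b^{3^k}$ of segment $j$, and that $M(j,\Delta,\mathcal S)\le b$ whenever $|\mathcal S|<k$. Then $\Prob_0\{N_j(b^{3^k})\ge k\}\ge3/4$.
\end{Lemma}

The proof is in Appendix \ref{app:guess}. Applying the lemma to every segment, with $s=0$ and constant gap $1/4$, gives the following trade-off.

\begin{Theorem}\label{thm:trade}
Let $d\ge2$, $k\ge1$ and $b\ge\max\{4,c\}$ be integers, and let $T\ge(d-1)b^{3^k}$. Suppose that, on every instance with $c+1$ files and $W\le k/4$, a policy has in expectation at most $b$ slots with $r_t\ge1/4$. Then on some noise-free instance it has in expectation at least $3(d-1)k/4$ such slots.
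\end{Theorem}

Since $k$ is arbitrary, there is no nondecreasing real function $\varphi$ for which the guarantee $\E\sum_tr_t\le\varphi(W)$ can be met at every horizon. The obstruction is therefore not caused by squaring the regret.

When the budget is known to be one, the noise can mask only about $\Delta^{-2}$ trials at gap $\Delta$, and these trials cost a constant in total. Lemma \ref{lem:guess} can force them as long as $\Delta^{-2}$ is of order at most $\log\log T$. The number of such dyadic gaps is of order $\log\log\log T$, which explains the second randomized rate.

\section{Random Audit based Popularity Prediction and Edge Caching}\label{sec:ran}
\subsection{Location Feature Vector Estimation}
The algorithm takes a budget $\bar W\in[0,\infty]$ with $W\le\bar W$. The choice $\bar W=\infty$ means that nothing is known about the noise. The compact convex set
\begin{equation}\label{eq:K}
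\mathcal K_t=\{\bt\in\mathbb B:\ Q_t(\bt)\le\bar W\}
\end{equation}
contains $\bt^*$. Let $\bs X_t=\sum_{f\in\mathcal F_t}\bx_{f,t}$. Starting from $\hat\bt_1=\bs0$, we run LMS on the total demand:
\begin{equation}\label{eq:lms}
\xi_t=\sum_{i=1}^cy_{i,t}-\bs X_t^\top\hat\bt_t,\qquad
\hat\bt_{t+1}=\Pi_{\mathcal K_{t+1}}\big(\hat\bt_t+c^{-2}\xi_t\bs X_t\big),
\end{equation}
where $\Pi$ is the Euclidean projection.

The usual LMS energy argument \cite{hsk} applies. Put $\bu_t=\bt^*-\hat\bt_t$, $a_t=\bs X_t^\top\bu_t$ and $v_t=\sum_iw_{i,t}$, so that $\xi_t=a_t+v_t$. Since $\|\bs X_t\|\le c$,
\[
c^2\|\bu_{t+1}\|^2\le c^2\|\bu_t\|^2-2a_t\xi_t+\xi_t^2=c^2\|\bu_t\|^2+v_t^2-a_t^2 .
\]
Summing, and using $\sum_tv_t^2\le cW$, gives $\sum_ta_t^2\le c^2+cW$. Hence, on every run,
\begin{equation}\label{eq:energy}
\sum_{t=1}^T\xi_t^2\le\mathcal E\triangleq4c^2(1+W).
\end{equation}

The \emph{greedy set} $\hat{\mathcal F}_t$ consists of $c$ files with the largest values of $\bx_{f,t}^\top\hat\bt_t$. Let $\hat r_t$ be the regret it would incur. A \emph{swap} replaces some $g\in\hat{\mathcal F}_t$ by some $f\notin\hat{\mathcal F}_t$, and is represented by $\bz=\bx_{f,t}-\bx_{g,t}$. Every swap satisfies $\|\bz\|\le2$ and $\bz^\top\hat\bt_t\le0$. All ties are broken by a fixed rule.

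\subsection{LPRA Caching Algorithm}
The greedy set is checked by \emph{auditors} $\ell=1,2,\dots$ with rates $q_\ell=2^{-2^\ell}$. Thus $q_{\ell+1}=q_\ell^2$ and $\sum_\ell q_\ell<1/2$. An auditor that acts in a slot either \emph{probes}, by making one swap, or \emph{listens}, by keeping the greedy set. In both cases it records the residual.

Each auditor sorts its records by the scales $\delta_j=2^{2-j}$, $j\ge0$. At each scale it fills blocks $i=0,1,\dots$ one after another. Block $(i,j)$ has the threshold $k_{i,j}=5+i+j$, a set of probe slots, initially empty, and a counter, initially zero. Let $\bz_s$ be the swap made in probe slot $s$. The \emph{plausible set} $\mathcal C_{\ell,t}$ consists of all $\bt\in\mathcal K_t$ such that, for every block $(i,j)$ of auditor $\ell$,
\begin{equation}\label{eq:block}
\sum_{\text{probes $s<t$ in the block}}\big(\bz_s^\top(\bt-\hat\bt_s)\big)^2\le3k_{i,j}\delta_j^2 .
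\end{equation}
These sets are compact, convex and nonincreasing in $t$.

Auditor $\ell$ is \emph{idle} in slot $t$ if no swap $\bz$ and no $\bt\in\mathcal C_{\ell,t}$ satisfy $\bz^\top\bt>0$. We then put $\delta_{\ell,t}=0$. Otherwise, it \emph{proposes} a swap $\bz$ that maximizes $\max_{\bt\in\mathcal C_{\ell,t}}\bz^\top\bt$. The scale of the proposal is $\delta_{\ell,t}=\delta_j$, where $j$ is determined by
\begin{equation}\label{eq:scale}
\delta_j/2<\max_{\bt\in\mathcal C_{\ell,t}}|\bz^\top(\bt-\hat\bt_t)|\le\delta_j .
\end{equation}
The maximum lies in $(0,4]$, so $j$ exists. The numbers $\max_{\bt\in\mathcal C_{\ell,t}}\bz^\top\bt$ and $-\bz^\top\hat\bt_t$ are nonnegative and sum to at most $\delta_j$. Moreover, an optimal set is at most $c$ swaps away from the greedy set. Therefore
\begin{equation}\label{eq:facts}
-\bz^\top\hat\bt_t\le\delta_{\ell,t},\qquad\text{and}\qquad
\hat r_t\le c\,\delta_{\ell,t}\ \text{ whenever }\bt^*\in\mathcal C_{\ell,t}.
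\end{equation}
The second statement also holds for an idle auditor.

\begin{algorithm}[t]
\caption{LPRA: \textbf{L}MS \textbf{P}rediction with \textbf{R}andom \textbf{A}udits}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bar W\in[0,\infty]$.
\STATE $\hat\bt_1\gets\bs0$; block $0$ is open for every auditor and scale
\FOR{$t=1,2,\dots$}
\STATE Obtain the attribute vectors and set $\mathcal F_t\gets\hat{\mathcal F}_t$
\STATE Draw auditor $\ell$ with probability $q_\ell$, or none with the remaining probability. The drawn auditor \emph{acts} unless it is idle
\STATE If $\ell$ acts, then with probability $q_\ell$ apply its proposed swap to $\mathcal F_t$ (probe), and otherwise leave $\mathcal F_t$ unchanged (listen)
\STATE Cache $\mathcal F_t$, observe the demands, and compute $\xi_t$ and $\hat\bt_{t+1}$ by (\ref{eq:lms})
\IF{$\ell$ acted at scale $\delta_j$, with open block $(i,j)$}
\STATE Add $\rho_t=\min\{1,4\xi_t^2/\delta_j^2\}$ to the counter of the block
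\STATE If $\ell$ probed, add $t$ to the probe slots of the block
\STATE If the counter is at least $k_{i,j}$, close the block as \emph{noisy}. Otherwise, if it has $48(d+1)k_{i,j}$ probes, close it as \emph{full}. In either case, open block $(i+1,j)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The procedure is given in Algorithm \ref{alg}. Only the proposal of the drawn auditor has to be computed, which takes $O(cF)$ linear maximizations under convex quadratic constraints.

\subsection{Regret Analysis}
Auditor $\ell$ \emph{fails} if $\bt^*\notin\mathcal C_{\ell,t}$ for some $t$. Noise that would conceal a prediction error during a probe is visible if the auditor listens instead, and listening is the more likely choice. This gives the first lemma.

\begin{Lemma}\label{lem:fail}
On every instance with $W\le\bar W$, auditor $\ell$ fails with probability at most $10q_\ell^5$.
\end{Lemma}

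The second lemma bounds the number of probes, whether or not the auditor fails. Let $P_{\ell,j}$ be the number of probes of auditor $\ell$ at scale $\delta_j$. Let $E_{\ell,j}$ be the sum of $\xi_t^2$ over the slots in which it acts at that scale.

\begin{Lemma}\label{lem:cost}
On every run, $\delta_j^2P_{\ell,j}\le48(d+1)\big(8E_{\ell,j}+9(j+3)^2\delta_j^2\big)$.
\end{Lemma}

Each slot contributes to at most one $E_{\ell,j}$, and the second term is summable over $j$. The residual energy is thus charged only once, and each auditor adds $O(d)$.

\begin{Theorem}\label{thm:ran}
There is an absolute constant $C$ such that the following holds for all $c,d\ge1$ and $T\ge16$. With $\bar W=\infty$, on every instance, LPRA satisfies
\begin{equation}\label{eq:ran1}
\E\sum_{t=1}^Tr_t^2\le Cd\big(\log\log T+c^4(1+W)\big).
\end{equation}
With $\bar W<\infty$, on every instance with $W\le\bar W$, it satisfies
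\begin{equation}\label{eq:ran2}
\E\sum_{t=1}^Tr_t^2\le Cd\big(\log\log\log T+c^4\big)(1+\bar W).
\end{equation}
\end{Theorem}

The lemmas are proved in Appendices \ref{app:fail} and \ref{app:cost}, and the theorem in Appendix \ref{app:ran}. Note that the coefficient of $W$ in (\ref{eq:ran1}) does not depend on $T$. The horizon enters only through an additive term, which by Theorem \ref{thm:trade} has to be paid even when there is no noise.

\section{Deterministic Edge Caching}\label{sec:det}
Both deterministic rates are attained by caching the $c$ files with the largest indices. For a known budget we use the usual optimistic index. For unknown energy we replace the constraint by a penalty, in the spirit of reward-biased estimation \cite{kb}. With $\mu=\sqrt{T/d}$, the two indices are
\begin{equation}\label{eq:index}
\bar U_{f,t}=\max_{\bt\in\mathcal K_t}\bx_{f,t}^\top\bt,\qquad
U_{f,t}=\max_{\bt\in\mathbb B}\big(\bx_{f,t}^\top\bt-Q_t(\bt)/\mu\big).
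\end{equation}

\begin{Theorem}\label{thm:det}
There is an absolute constant $C$ such that the following holds for $T\ge d$. If $W\le\bar W<\infty$, the index $\bar U$ gives $\sum_tr_t^2\le Cc^2d\log(1+2T/d)(1+\bar W)$. On every instance, the index $U$ gives $\sum_tr_t^2\le Cc^2\sqrt{dT}(1+W)$.
\end{Theorem}

The proof is in Appendix \ref{app:det}. The first bound is the standard analysis of optimism \cite{dani,aps}. Theorem \ref{thm:main} shows that no deterministic policy can remove its logarithm.

\section{Discussions}\label{sec:disc}
\subsubsection{The threshold of HPDT}
Take $c=1$, $d=F=2$, $\bt^*=(1/4,1/2)^\top$ and no noise. Both files have attribute vector $\be_1$ in the first slot, and afterwards they have $\be_1$ and $\be_2$. Start HPDT with the identity weight, and with its matrix $\bs M_t$ positive definite as required in \cite{yang}. While only $\be_1$ has been cached, $\bs M_t$ is diagonal and the filter gain is $\lambda_t\be_1$ with $0<\lambda_t<1$. After the first slot, the estimate is thus always a positive multiple of $\be_1$, and the better file is never cached. Hence $r_t=1/4$ for all $t\ge2$, and (\ref{eq:gain}) forces $\psi^2\ge(T-1)/64$.

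In comparison, if $|w_{i,t}|\le w$ and $c$ is fixed, then (\ref{eq:ran1}) gives
\[
R(T)=O\Big(\sqrt{d(\log\log T)/T+dw^2}\Big)
\]
without knowledge of $w$. This is a bound of the form of \cite[Theorem 2]{yang} with no unspecified threshold. Our optimality claims concern the gain (\ref{eq:gain}), and not this consequence of it. For example, with $c=1$ and persistent bounded noise, \cite{kws} gives a smaller time-averaged regret.

\subsubsection{Identical disturbances in several positions}
The demand equation of \cite{yang} has one noise symbol per EN and slot, although the filter analysis there treats one measurement at a time. Suppose that $c\ge2$ and that the $c$ disturbances of a slot are known to be exactly equal. Then differences of observations are noise-free, as remarked for full information in \cite{kws}, and the gain is at most $4c^2d$. Indeed, keep the span of all attribute differences measured so far. If it contains all current differences, an optimal set is known. Otherwise, cache a pair of files whose difference enlarges the span, which can happen at most $d$ times.

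\subsubsection{File-dependent disturbances and short horizons}
Suppose instead that each file has its own disturbance, and that $W$ sums over all files. The four lower bounds remain valid, since the masking noise can be attached to the file that is tried. Theorem \ref{thm:det} also remains valid, as its proof uses only the energy of the observed disturbances. Lemma \ref{lem:fail} needs the noise to be independent of the placement, so we do not claim Theorem \ref{thm:ran} for that model. We also do not claim that the randomized upper bounds are tight when $T$ is only polynomial in $d$.

\section{Conclusion}\label{sec:concl}
We have determined how far the $H_\infty$ guarantee for linear edge caching can be improved, for fixed cache size, long horizons and arbitrary disturbances in each cache position. No policy has a horizon-independent gain. Randomization lowers the optimal gain from order $\sqrt{dT}$ to order $d\log\log T$. For both kinds of policy, a known energy budget replaces the growth in $T$ by its logarithm. The optimal randomized gain under file-dependent disturbances is left for future work.

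\appendices
\section{Proof of Lemma \ref{lem:guess}}\label{app:guess}
Count slots from the start of segment $j$, and let $t_m=b^{3^m}$. Suppose that $N_j(t_k)<k$. Let $i\in\{0,\dots,k-1\}$ be the smallest index with $N_j(t_{i+1})\le i$. By minimality, $N_j(t_m)\ge m$ for $1\le m\le i$. So there are exactly $i$ trials up to $t_{i+1}$, and the $m$-th occurs no later than $t_m$. For a given $i$, the number of such sets of trials is at most
\[
\prod_{m=1}^i(c\,t_m)\le b^{\,i+(3^{i+1}-3)/2}.
\]
Since $s\le b$ and $b\ge4$, we have $t_{i+1}-s-i\ge t_{i+1}/2$. By (\ref{eq:mask}), each of these sets occurs with probability at most $2b/t_{i+1}$. Using $3^{i+1}\ge4i+3$, we obtain
\[
\Prob_0\{N_j(t_k)<k\}\le\sum_{i\ge0}2b^{\,i-(3^{i+1}+1)/2}\le\sum_{i\ge0}2b^{-i-2}\le\frac14 .
\]

\section{Proof of the Lower Bounds in Theorem \ref{thm:main}}\label{app:lower}
Let $G$ be the gain of a given policy. The first three parts use the sequential layout. In these parts we may assume $G\le d\log T$, as there is otherwise nothing to prove. Put
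\[
k=\big\lfloor\tfrac14\log\log T\big\rfloor,\qquad b=c+\lceil16d\log^2T\rceil .
\]
The assumption $T\ge d^{\log d}$ means that $\log d\le\sqrt{\log T}$. For $T\ge T_0(c)$, it follows that $\log b\le2\sqrt{\log T}$. Also $3^k\le(\log T)^{0.4}$, so
\begin{equation}\label{eq:fit}
b^{3^k}\le2^{2(\log T)^{0.9}}\le n .
\end{equation}

\emph{1) Randomized policies, unknown energy.}
If $W\le k/4$, the expected number of slots with $r_t\ge1/4$ is at most $16G(1+k/4)\le b$. By (\ref{eq:fit}), Theorem \ref{thm:trade} applies. Its noise-free instance gives $G\ge3(d-1)k/64=\Omega(d\log\log T)$.

\emph{2) Randomized policies, known budget.}
Take $\bar W=1$, so that $\E\sum_tr_t^2\le2G$ whenever $W\le1$. Divide each segment into phases $m=1,\dots,K$ that end at slots $n_1<\dots<n_K\le n$ of the segment. Phase $m$ has gap $\Delta^{(m)}=2^{-m-1}$, and any remaining slots have gap $1/4$. On the reference instance, a trial in phase $m$ costs at least $4^{-m-1}\ge\frac34\sum_{m'=m}^K4^{-m'-1}$. Therefore
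\begin{equation}\label{eq:abel}
\sum_tr_t^2\ge\frac34\sum_{j=2}^d\sum_{m=1}^K4^{-m-1}N_j(n_m).
\end{equation}
A masked instance $(j,\Delta^{(m)},\mathcal S)$ with $|\mathcal S|\le4^m$ has $W\le1$, and hence
\begin{equation}\label{eq:M}
M(j,\Delta^{(m)},\mathcal S)\le8\cdot4^mG .
\end{equation}

Let $K$ be the largest integer with $4^{K+1}\le k$. Put $k_m=4^m$, and define $n_m=n_{m-1}^{3^{k_m}}$ from the starting value $n_0=b$. The first phase begins at the first slot of the segment. Since $\sum_{m\le K}k_m\le k$, (\ref{eq:fit}) gives $n_K\le n$. The right side of (\ref{eq:M}) is at most $b\le n_{m-1}$. Lemma \ref{lem:guess}, with $(k_m,n_{m-1},n_{m-1})$ in place of $(k,s,b)$, shows that $\E N_j(n_m)\ge\frac34 4^m$ on the reference instance. By (\ref{eq:abel}),
\[
2G\ge9(d-1)K/64=\Omega(d\log\log\log T).
\]

\emph{3) Deterministic policies, known budget.}
Use the same gaps, with $K=\lfloor\frac14\log T\rfloor$ and $n_m=m\lfloor n/K\rfloor$. Then $4^K\le\sqrt T$. Suppose that $N_j(n_m)\le4^m$ for some $j$ and $m$, and let $\mathcal S$ be the set of these trials. The event in (\ref{eq:mask}) has probability one, so (\ref{eq:M}) gives
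\[
\lfloor n/K\rfloor\le(8G+1)4^m\le(8d\log T+1)\sqrt T .
\]
This is false for large $T$, because $d\le2^{\sqrt{\log T}}$. Hence $N_j(n_m)>4^m$ for all $j$ and $m$, and (\ref{eq:abel}) gives $2G\ge3(d-1)K/16=\Omega(d\log T)$.

\emph{4) Deterministic policies, unknown energy.}
Offer all of $\be_2,\dots,\be_d$ in every slot, with gap $1/4$. The reference run contains at most $16G$ trials, so some $j$ has $m\le16G/(d-1)$ trials. Masking them takes energy $m/4$. By (\ref{eq:mask}), $T-m\le16G(1+m/4)$, and so
\[
T\le32G+64G^2/(d-1).
\]
Thus $G=\Omega(\sqrt{dT})$ for every $T\ge d$.

\section{Proof of Lemma \ref{lem:fail}}\label{app:fail}
Call a quantity \emph{predictable} if it is determined by the instance and the random choices made before slot $t$. The plausible sets and the proposals of all auditors are predictable. So is
\begin{equation}\label{eq:nu}
\nu_t=\sum_{f\in\hat{\mathcal F}_t}\bx_{f,t}^\top\bu_t+v_t .
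\end{equation}
The residual is $\xi_t=\nu_t$ if the greedy set is cached, and $\xi_t=\nu_t+\bz^\top\bu_t$ if the swap $\bz$ is made.

Fix auditor $\ell$ and one of its blocks $(i,j)$. Write $q=q_\ell$, $\kappa=(1-q)/q\ge3$ and $k=k_{i,j}$. When the auditor proposes $\bz$ at scale $\delta_j$ while this block is open, let
\[
\alpha_t=\min\{1,(\bz^\top\bu_t)^2/\delta_j^2\}.
\]
Define a process $Z$ that starts at one. It is multiplied by $\kappa^{\alpha_t-\rho_t}$ when the auditor probes in this block, and by $\kappa^{-\rho_t}$ when it listens in this block. It is unchanged in all other slots.

We claim that $Z$ is a supermartingale. Condition on the past and on the auditor acting in this block. The two possible residuals differ by $\bz^\top\bu_t$. One of them therefore has magnitude at least $|\bz^\top\bu_t|/2$, and gives $\rho_t\ge\alpha_t$. If this is the residual of the probe, both multipliers are at most one. Otherwise, the expected multiplier is at most
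\[
q\kappa^{\alpha_t}+(1-q)\kappa^{-\alpha_t}\le1 .
\]
The inequality holds because the left side is convex in $\alpha_t\in[0,1]$ and equals one at both endpoints. This proves the claim. By the maximal inequality for nonnegative supermartingales, $Z$ ever reaches $\kappa^k$ with probability at most $\kappa^{-k}$.

Consider the first slot $t$ with $\bt^*\notin\mathcal C_{\ell,t}$. As $\bt^*\in\mathcal K_t$, constraint (\ref{eq:block}) is violated in some block. Every probe $s<t$ of that block had $\bt^*\in\mathcal C_{\ell,s}$, so (\ref{eq:scale}) gives $\alpha_s=(\bz_s^\top\bu_s)^2/\delta_j^2$. These values therefore sum to more than $3k$. The counter of the block never exceeds $k+1\le2k$, so the process of this block has reached $\kappa^k$. A union bound over the blocks, with $\kappa^{-1}\le4q/3$, bounds the failure probability by
\[
\sum_{i,j\ge0}\kappa^{-5-i-j}\le\frac94\Big(\frac{4q}3\Big)^5\le10q^5 .
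\]

\section{Proof of Lemma \ref{lem:cost}}\label{app:cost}
Fix $\ell$ and $j$, and let $D=d+1$. We first show that at most $2j+5$ blocks at this scale are full. For a probe $t$ at this scale, put
\[
\bs\zeta_t=(\bz_t,\,-\bz_t^\top\hat\bt_t)/\delta_j\in\mathbb R^D,\qquad\text{so that}\quad\|\bs\zeta_t\|^2\le8/\delta_j^2=4^j/2 .
\]
Let $\bs\phi_t=(\bt,1)$, where $\bt$ attains the maximum in (\ref{eq:scale}). Then $\|\bs\phi_t\|^2\le2$ and $(\bs\zeta_t^\top\bs\phi_t)^2>1/4$. By (\ref{eq:block}), the probes $s<t$ of any block at this scale with threshold $k$ satisfy $\sum_s(\bs\zeta_s^\top\bs\phi_t)^2\le3k$.

Start from $\bs A=\bs I_D$, and go through the full blocks in order. At the beginning of each one, halve $\bs A$. After each of its probes $t$, add $\bs\zeta_t\bs\zeta_t^\top/k$ to $\bs A$, where $k$ is the threshold of the block. Just before a probe $t$ of the $m$-th full block,
\[
\bs\phi_t^\top\bs A\bs\phi_t\le2\cdot2^{-m}+3\sum_{l=0}^{m-1}2^{-l}\le6 .
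\]
The Cauchy--Schwarz inequality gives $\|\bs\zeta_t\|_{\bs A^{-1}}^2\ge1/24$. The probe thus multiplies $\det\bs A$ by at least $1+1/(24k)\ge2^{1/(24k)}$. A full block has $48Dk$ probes, so together with the halving it multiplies $\det\bs A$ by at least $2^D$. It also adds at most $24D4^j$ to the halved trace, so $\tr\bs A\le48D4^j$ throughout. After $m$ full blocks,
\[
2^{mD}\le\det\bs A\le(\tr\bs A/D)^D\le(48\cdot4^j)^D ,
\]
which gives $m\le2j+5$.

Now let $a$ be the number of noisy blocks at this scale, and let $\Gamma$ be the sum of all counters at this scale. The thresholds of the noisy blocks are distinct positive integers with sum at most $\Gamma$, so $a^2/2\le\Gamma$. There are at most $2j+6$ other blocks, including the open one. Their indices are at most $a+2j+5$, so their thresholds are at most $a+3j+10$. The thresholds of all these blocks therefore sum to at most
\begin{align*}
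\Gamma+(2j+6)(a+3j+10)&\le\Gamma+\frac{a^2}2+2(j+3)^2+7(j+3)^2\\
&\le2\Gamma+9(j+3)^2 .
\end{align*}
A block with threshold $k$ has at most $48Dk$ probes, and $\delta_j^2\Gamma\le4E_{\ell,j}$ by the definition of $\rho_t$. The lemma follows.

\section{Proof of Theorem \ref{thm:ran}}\label{app:ran}
We need a truncated form of the elliptical potential lemma \cite{dani,aps}.

\begin{Lemma}\label{lem:pot}
Let $\lambda>0$, $\varepsilon\in(0,1]$ and $m_t=\min\{1,\max_{f\in\mathcal F_t}\|\bx_{f,t}\|^2_{(\lambda\bs I+\bs S_t)^{-1}}\}$. On every run of every policy,
\[
\sum_tm_t\mathbf 1\{m_t\ge\varepsilon\}\le2d\log\big(1+2/(\lambda\varepsilon)\big).
\]
\end{Lemma}
\begin{proof}
Write the sum as $dy$. At most $dy/\varepsilon$ slots contribute to it. Starting from $\lambda\bs I$, add the outer product of a maximizing attribute vector in each such slot. Before slot $t$, the matrix is at most $\lambda\bs I+\bs S_t$ in the semidefinite order. Its determinant is thus multiplied by at least $1+m_t\ge2^{m_t}$. Comparing the determinant with the trace gives $2^y\le1+y/(\lambda\varepsilon)$. Since $y\le2\cdot2^{y/2}$, we get $2^{y/2}\le1+2/(\lambda\varepsilon)$.
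\end{proof}

All constants below are absolute. Let $L=\lceil\log\log T\rceil$, so that $q_L\le1/T$. Let $H_\ell=\sum_j\delta_j^2P_{\ell,j}$. By (\ref{eq:energy}), $\sum_{\ell,j}E_{\ell,j}\le\mathcal E$. Lemma \ref{lem:cost} then gives, on every run,
\begin{equation}\label{eq:H}
H_\ell=O(d\mathcal E)\ \text{ for each }\ell,\qquad\sum_{\ell\le L}H_\ell=O(d\mathcal E+dL).
\end{equation}
Given the past, an auditor that is not idle probes with probability exactly $q_\ell^2$. In particular,
\begin{equation}\label{eq:tail}
\sum_{\ell>L}\E H_\ell\le16T\sum_{\ell>L}q_\ell^2\le16 .
\end{equation}

\emph{1) Regret of the greedy sets.}
Let $I_{\ell,t}=\mathbf 1\{\bt^*\notin\mathcal C_{\ell,t}\}$ and $I_{0,t}=1$. These indicators are predictable and nondecreasing in $t$. Apply (\ref{eq:facts}) to the smallest $\ell\le L$ with $I_{\ell,t}=0$, and use $\hat r_t\le2c$ if there is none. This gives
\[
\hat r_t^2\le c^2\sum_{\ell=1}^LI_{\ell-1,t}\,\delta_{\ell,t}^2+4c^2I_{L,t}.
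\]
By predictability and (\ref{eq:H}),
\begin{align*}
\E\sum_tI_{\ell-1,t}\,\delta_{\ell,t}^2
&=q_\ell^{-2}\,\E\sum_tI_{\ell-1,t}\,\delta_{\ell,t}^2\,\mathbf 1\{\ell\text{ probes in slot }t\}\\
&\le q_\ell^{-2}\,\E[I_{\ell-1,T}H_\ell]\le O(d\mathcal E)\,q_\ell^{-2}\,\E I_{\ell-1,T}.
\end{align*}
The factor $q_\ell^{-2}\E I_{\ell-1,T}$ equals $16$ for $\ell=1$. For $\ell\ge2$, it is at most $10q_{\ell-1}$, by Lemma \ref{lem:fail} and $q_\ell^2=q_{\ell-1}^4$. Also, $\sum_t\E I_{L,t}\le10Tq_L^5\le10$. Summing over $\ell$, we obtain
\begin{equation}\label{eq:greedy}
\E\sum_t\hat r_t^2=O(c^2d\mathcal E).
\end{equation}

\emph{2) Regret of the probes.}
In a slot without a probe, $r_t=\hat r_t$. If auditor $\ell$ probes, then (\ref{eq:facts}) and (\ref{eq:nu}) give
\[
0\le r_t=\hat r_t-\bz_t^\top\hat\bt_t-\bz_t^\top\bu_t\le\hat r_t+\delta_{\ell,t}+|\xi_t|+|\nu_t| .
\]
Given the past, the greedy set is cached with probability at least $1/2$, and then $\xi_t=\nu_t$. Hence $\E\sum_t\nu_t^2\le2\mathcal E$. With (\ref{eq:energy}), (\ref{eq:tail}) and (\ref{eq:greedy}), this yields
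\begin{equation}\label{eq:total}
\E\sum_tr_t^2\le O(c^2d\mathcal E)+4\,\E\sum_{\ell\le L}H_\ell .
\end{equation}
Substituting (\ref{eq:H}) and $\mathcal E=4c^2(1+W)$ proves (\ref{eq:ran1}).

\emph{3) Known budget.}
We improve the bound on the last term of (\ref{eq:total}). Let $J=\lceil\log L\rceil$. By Lemma \ref{lem:cost}, the scales with $j\ge J$ contribute
\[
O\big(d\mathcal E+dL(J+3)^24^{-J}\big)=O(d\mathcal E).
\]
For the other scales, put $\lambda=1+\bar W$ and $\bs V_t=\lambda\bs I+\bs S_t$. Any $\bt,\bt'\in\mathcal K_t$ satisfy $\|\bt-\bt'\|_{\bs S_t}\le\sqrt{Q_t(\bt)}+\sqrt{Q_t(\bt')}$, and so
\begin{equation}\label{eq:diam}
\|\bt-\bt'\|_{\bs V_t}^2\le4\lambda+4\bar W\le8\lambda .
\end{equation}
Let $m_t$ be as in Lemma \ref{lem:pot}, and define $\hat m_t$ in the same way with $\hat{\mathcal F}_t$ in place of $\mathcal F_t$. The truncation at one has no effect, since $\lambda\ge1$. In a probe, the incoming file belongs to $\mathcal F_t$ and the outgoing file to $\hat{\mathcal F}_t$. Hence $\|\bz_t\|_{\bs V_t^{-1}}^2\le4\max\{m_t,\hat m_t\}$. Both $\hat\bt_t$ and $\mathcal C_{\ell,t}$ lie in $\mathcal K_t$, so (\ref{eq:scale}) and (\ref{eq:diam}) give
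\[
\delta_{\ell,t}^2\le128\lambda\max\{m_t,\hat m_t\}.
\]
For $j<J$ we have $\delta_j^2\ge64\cdot4^{-J}$, so the maximum is at least $\varepsilon=4^{-J}/(2\lambda)$. Each slot has at most one probe. The scales with $j<J$, over all auditors, therefore contribute at most
\[
128\lambda\Big(\sum_tm_t\mathbf 1\{m_t\ge\varepsilon\}+\sum_t\hat m_t\mathbf 1\{\hat m_t\ge\varepsilon\}\Big).
\]
By Lemma \ref{lem:pot}, the first sum is at most $2d\log(1+4^{J+1})$. The expectation of the second is at most twice that of the first, because $\hat m_t$ is predictable and $m_t=\hat m_t$ with conditional probability at least $1/2$. Thus $\E\sum_{\ell\le L}H_\ell=O(d\mathcal E+d\lambda J)$, and (\ref{eq:total}) gives (\ref{eq:ran2}).

\section{Proof of Theorem \ref{thm:det}}\label{app:det}
\emph{1) Known budget.}
Take $\lambda=1+\bar W$. Since $\bt^*\in\mathcal K_t$, the index $\bar U_{f,t}$ is at least $\bx_{f,t}^\top\bt^*$. The cached set maximizes the sum of the indices, so (\ref{eq:diam}) gives
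\[
r_t\le\sum_{f\in\mathcal F_t}\big(\bar U_{f,t}-\bx_{f,t}^\top\bt^*\big)\le c\sqrt{8\lambda m_t}.
\]
Lemma \ref{lem:pot} with $\varepsilon=d/T$ gives $\sum_tm_t\le d+2d\log(1+2T/d)$, which proves the first bound.

\emph{2) Unknown energy.}
Define
\[
h_t=\max_{f\in\mathcal F_t}\ \max_{\|\bu\|\le2}\Big(\bx_{f,t}^\top\bu-\frac{\|\bu\|_{\bs S_t}^2}{2\mu}\Big)\in[0,2].
\]
Every file has $U_{f,t}\ge\bx_{f,t}^\top\bt^*-W/\mu$. Since $Q_t(\bt)\ge\frac12\|\bt-\bt^*\|_{\bs S_t}^2-W$, every cached file has $U_{f,t}\le\bx_{f,t}^\top\bt^*+h_t+W/\mu$. Together with $r_t\le2c$, these give $r_t\le ch_t+2c\min\{1,W/\mu\}$. Therefore
\begin{equation}\label{eq:det}
\sum_tr_t^2\le2c^2\sum_th_t^2+8c^2TW/\mu .
\end{equation}
Let $\delta\in\{1,\frac12,\frac14,\dots\}$ and $\lambda=\delta\mu/4$. If $h_t>\delta$, then some cached file $f$ and some $\bu$ with $\|\bu\|\le2$ satisfy
\[
\bx_{f,t}^\top\bu>\delta+\frac{\|\bu\|_{\bs S_t}^2}{2\mu}\ge\frac\delta2+\frac{\|\bu\|_{\lambda\bs I+\bs S_t}^2}{2\mu}\ge\sqrt{\delta/\mu}\ \|\bu\|_{\lambda\bs I+\bs S_t}.
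\]
As $\delta/\mu\le1$, the Cauchy--Schwarz inequality gives $m_t\ge\delta/\mu$ for this value of $\lambda$. By Lemma \ref{lem:pot}, there are at most $(2d\mu/\delta)\log(1+8/\delta^2)$ such slots. Grouping the slots according to $\delta<h_t\le2\delta$, we obtain
\[
\sum_th_t^2\le8d\mu\sum_{j\ge0}2^{-j}\log(1+8\cdot4^j)=O(d\mu).
\]
Substituting this into (\ref{eq:det}), with $\mu=\sqrt{T/d}$, proves the second bound.

\end{document}
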